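# Convergence and divergence of steady-state NSGA-II and SPEA2 on continuous bi-objective problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Zou and Xie asked for an evolutionary algorithm whose $N$ members converge to a uniformly distributed subset of the Pareto front, and proposed one that uses a function built from the unknown front. This paper studies the same question for the unmodified selection rules of steady-state NSGA-II and SPEA2. The problems have two objectives, a connected smooth front and no other weakly efficient points. Mutation is non-adaptive and lands within distance $h$ of the front with probability of order $h^\beta$. If the front has sharp ends and its trade-offs stay below an explicit bound, both algorithms converge almost surely to $N$ equally spaced Pareto points (for SPEA2 on a curved front, $N$ must be large). The error after $t$ evaluations is then of order $t^{-1/(\beta+1)}$, which is optimal for this sampling. If the trade-off exceeds a second, larger bound at one point and $N$ is large, then almost surely the population does not even converge to the front. This happens on every smooth strongly convex problem with at least two variables, distinct minimizers and an interior Pareto set. The range between the two bounds remains open.

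**Keywords:** Multi-objective optimization; Evolutionary algorithm; Convergence; Diversity; NSGA-II; SPEA2

## 1. Introduction

A multi-objective evolutionary algorithm (MOEA) is expected to bring its population close to the Pareto front and to spread it evenly. NSGA-II [3] and SPEA2 [15] pursue these aims by selecting first on dominance and then on density. Their convergence theory has lagged far behind their use. The early theorems of Hanne [5] and of Rudolph and Agapie [11] leave diversity aside. Laumanns et al. [9] showed that selection on density allows a population to deteriorate, and later guarantees were obtained for archives designed to prevent this [7,8,9,12]. Li et al. [10] survey these results and the lack of such guarantees for NSGA-II and SPEA2.

Chen, Zou and Xie [2] formulated a precise goal, the *B*-Pareto front. It consists of $N$ Pareto points with the largest possible minimum distance; Zhang et al. [13] later adopted the same max-min target. The archive update of [2] evaluates a function defined through the true front. That function never increases, which allows the displacement caused by a dominating offspring to be treated as a vanishing disturbance. A black-box algorithm cannot evaluate it.

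Steady-state algorithms, which generate one offspring at a time, spread well in experiments [4]. On the discrete benchmark OneMinMax, Zheng and Doerr [14] proved an approximation guarantee for steady-state NSGA-II, and Alghouass et al. [1] proved that steady-state SPEA2 reaches an optimal spread. However, no solution of OneMinMax dominates another. On a general problem the two selection criteria interfere. A step that improves the spacing can move a member away from the front, and a step that brings it back can spoil the spacing.

This paper shows that the interference can either die out or sustain itself, depending on the slope of the front. The results concern bi-objective problems and non-adaptive sampling, as specified by assumptions (A1) and (A2) below.

1. If the front has sharp ends and balanced trade-offs, steady-state NSGA-II converges almost surely to an equally spaced subset of the front for every $N\ge3$. Steady-state SPEA2 converges to the *B*-Pareto front, for every $N\ge 3$ on a straight front and for large $N$ on a curved one. The order of convergence cannot be improved by any selection rule (Theorem 1).
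2. If the trade-off is sufficiently unbalanced at a single point and $N$ is large, both algorithms almost surely fail to converge to the front (Theorem 2).
3. With two or more offspring per generation, both fail whatever the slope (Theorem 3). This is an almost sure form of the deterioration described in [9].

We know of no earlier proof of convergence for these selection rules on continuous problems with dominated solutions. The main observation is that, near the target, the offspring that replace a given member fill two triangles, over which the drift of a quadratic function can be computed exactly. The use of positive and negative powers of an error to prove stability and instability is classical [6].

Section 2 describes the algorithms, the target and the assumptions. Sections 3 and 4 prove convergence and divergence. Section 5 discusses the limits of the results, and Section 6 concludes.

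## 2. Combining dominance with density in selection

Consider the problem

$$\min F(x)=(f_1(x),f_2(x)),\qquad x\in S_x\subseteq\mathbb R^n, \tag{1}$$

with objective space $S_y=F(S_x)$ and Pareto front $PF$. Individuals are identified with their objective vectors, whose coordinates are also written $f_1,f_2$. The population after $t$ evaluations is $\mathcal A_t$. It has $N\ge3$ members $z_1,\dots,z_N$, ordered by increasing $f_1$.

**Algorithm 1.** Steady-state NSGA-II and SPEA2

1. Generate $N$ points.
2. Generate one offspring and add it to the population.
3. If one of the $N+1$ points is dominated, delete a dominated point that dominates no other point. Otherwise proceed as follows.
   - **NSGA-II:** among the points that have two neighbours, delete the one whose neighbours are closest to each other in the norm $|u|/R_1+|v|/R_2$. Here $R_k$ is the range of $f_k$ over the $N+1$ points.
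   - **SPEA2:** delete the point whose increasing list of Euclidean distances to the other points is lexicographically smallest.
4. Return to step 2.

Ties may be broken arbitrarily. The first rule in step 3 covers both non-dominated sorting and the strength fitness of SPEA2.

Put $p=1$ for NSGA-II and $p=2$ for SPEA2, and let $\|\cdot\|$ be the $\ell_p$ norm. NSGA-II is invariant under scaling of the objectives, so **for NSGA-II we scale them to have range 1 on $PF$**. The distance currently used by the algorithm is denoted by $d$. The letters $c,C$ denote positive constants that may change between occurrences.

### 2.1. The equally spaced representation of the Pareto front

The following is assumed throughout.

**(A1)** $S_y$ is compact. $PF$ is the graph $f_2=\psi(f_1)$ of a continuous function on a nondegenerate compact interval, and $\psi$ is $C^1$ with $\psi'<0$ in the interior. Every point of $S_y\setminus PF$ is strictly worse in both objectives than some point of $S_y$.

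**Definition 1.** The **trade-off ratio** at a point of the front is $\tau=\max\{|\psi'|,1/|\psi'|\}$. The **height** of $y$ is $h(y)=f_2(y)-\psi(f_1(y))$.

If $y,y',y''$ are mutually incomparable and occur in this order, then

$$\|y-y''\|^p\ge\|y-y'\|^p+\|y'-y''\|^p, \tag{2}$$

with equality for $p=1$.

**Lemma 1.** *Exactly one ordered tuple $P=(P_1,\dots,P_N)$ on $PF$ runs from one end to the other with all distances $\|P_{i+1}-P_i\|$ equal. It is the unique $N$-point subset of $PF$ with the largest minimum distance. For $p=2$ it is the B-Pareto front of size $N$.*

**Proof.** Start at the first end and take successive steps of length $\delta$ along the front. By (2), each point reached depends continuously and strictly increasingly on $\delta$. Hence exactly one $\delta$ makes the $N$th point the other end.

Consider any ordered $N$-tuple with minimum distance at least this $\delta$. By induction, its $i$th point is at or beyond $P_i$. If one point is strictly beyond, so are all later ones, which is impossible for $i=N$. Thus the tuple is $P$.

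Finally, every Pareto point lies within $\delta$ of two points of $P$. This gives the covering condition in Definition 4 of [2]. □

Write $\delta$ for the common distance and $\|\mathcal A-P\|=\max_i\|z_i-P_i\|$.

### 2.2. Assumptions on sampling

Let $q_t$ be the law of the next generated point given the past. The initial points are included. The constants and neighbourhoods below do not depend on $N$, $t$ or the past.

**(A2)** There is a probability measure $q$ on $S_y$, with atomless marginals, such that $cq\le q_t\le Cq$. There is also a $\beta>0$ such that, near each point of $PF$ other than its ends, $q_t$ is concentrated on $\{h>0\}$ and has density

$$\kappa_t(y)\,h(y)^{\beta-1}.$$

On that neighbourhood the functions $\log\kappa_t$ are uniformly bounded and equicontinuous.

Assumption (A2) also holds throughout. It implies that $q(PF)=0$, and that balls of a fixed radius centred on $PF$ have mass bounded below. The next assumption, which includes sharp ends, is used only for convergence.

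**(A3)** $\psi$ is $C^1$ on its closed interval, and $c\le\kappa_t\le C$ along the whole interior of the front. All $y\in S_y$ satisfy

$$\|y-P_1\|\le C\bigl(f_1(y)-f_1(P_1)\bigr),\qquad \|y-P_N\|\le C\bigl(f_2(y)-f_2(P_N)\bigr).$$

A ball of small radius $r$ about either end has $q$-mass at least $cr^{\beta+1}$.

The two examples below use mutation of the kind assumed in [2]. The set $S_x$ is a box with $n\ge2$, the initial points are uniform, and a parent is chosen by any rule. The offspring has a density on $S_x$ that is positive and jointly continuous in the offspring and the parent. Then $q$ can be taken to be the image of the uniform distribution.

**Example 1** (*Additive distance variables*). Let $S_x=[0,1]^n$, $g=x_2+\dots+x_n$ and

$$F(x)=(x_1+g,\ \psi(x_1)+g),$$

where $\psi$ is $C^1$ with $\psi'<0$ on $[0,1]$. Near $g=0$, the density of $(x_1,g)$ is $g^{n-2}$ times a positive equicontinuous factor. Near an inner point of the front, $h/g$ is positive and continuous. The conditions at the ends follow directly from the formula for $F$. Thus (A1)–(A3) hold with $\beta=n-1$. □

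**Example 2** (*Smooth strongly convex problems*). Let $f_1,f_2$ be $C^\infty$ and strongly convex on $\mathbb R^n$, with distinct minimizers. Suppose that their Pareto set lies in the interior of $S_x$.

The inner Pareto solutions are the unique minimizers $x(a)$ of $af_1+f_2$ for $0<a<\infty$. There $\nabla f_1\ne0$ and $\psi'=-a$. Together with strict convexity, this gives (A1).

Take $f_1$ as one coordinate near $x(a)$. On each level set of $f_1$, the height has a nondegenerate minimum equal to zero. By the Morse lemma with parameters, it is the sum of the squares of $n-1$ further coordinates. Hence (A2) holds with $\beta=(n-1)/2$. In this example $\tau$ is unbounded. □

Call the members with least $f_1$ and least $f_2$ **extreme**, and put

$$\rho_t=q\{f_1<\min\nolimits_{\mathcal A_t}f_1\}+q\{f_2<\min\nolimits_{\mathcal A_t}f_2\}.$$

**Lemma 2.** *Almost surely $\rho_t$ is positive and decreases to zero, and the extreme members tend to $P_1$ and $P_N$. In one step, $\rho_t$ changes with probability at most $C\rho_t$. It falls to at most $3\rho_t/4$ with probability at least $c\rho_t$.*

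**Proof.** The extreme points among the $N+1$ points are never deleted. For SPEA2 this follows from (2): if an extreme point belongs to a closest pair, its partner has the smaller second distance. Thus each minimum is the best value generated so far.

Every neighbourhood of an end is eventually sampled, and by (A1) each end is the only minimizer of its objective in $S_y$. As the marginals have no atoms, the first assertion follows. The offspring that change $\rho_t$ have $q$-mass at most $\rho_t$. Those that at least halve its larger term have $q$-mass at least $\rho_t/4$. □

## 3. Convergence for balanced trade-offs

### 3.1. Description of selection near the target

For a population near $P$, put $g_i=d(z_i,z_{i+1})$. For $1<i<N$ define

$$e_i=\tfrac12(g_{i-1}-g_i),\qquad h_i=h(z_i),\qquad r_i=|e_i|+h_i .$$

A point lies **between** two consecutive members if it lies in the open rectangle that has them as opposite corners.

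**Lemma 3.** *Let the population be sufficiently close to $P$. An extreme member is replaced exactly when the offspring improves its objective. Apart from ties, an offspring $y$ replaces an inner member $z_i$ exactly when one of the following holds:*

1. *$y$ dominates $z_i$;*
2. *$y$ lies between $z_i$ and $z_{i+1}$, and $d(y,z_{i+1})>g_{i-1}$;*
3. *$y$ lies between $z_{i-1}$ and $z_i$, and $d(y,z_{i-1})>g_i$.*

*All other offspring are deleted.*

**Proof.** The members are mutually incomparable, so a dominated offspring is deleted. An offspring that dominates a member is close to it, dominates no other member, and replaces it. A new extreme point is close to the old one, which both rules then delete.

It remains to consider $y$ between $z_i$ and $z_{i+1}$. In NSGA-II, the crowding distances of $z_i$, $y$ and $z_{i+1}$ are

$$g_{i-1}+d(z_i,y),\qquad g_i,\qquad g_{i+1}+d(y,z_{i+1}),$$

with the value $\infty$ for an extreme member. All other finite values are close to $2\delta$. The first value is the least exactly when $d(y,z_{i+1})>g_{i-1}$.

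In SPEA2, (2) shows that the closest pair consists of $y$ and the nearer of the two members, say $z_i$. If $z_i$ is extreme, then $y$ is deleted. Otherwise their second distances are $\min\{d(y,z_{i-1}),d(y,z_{i+1})\}$ and $\min\{g_{i-1},g_i\}$. We have $d(y,z_{i-1})>g_{i-1}$ and $d(y,z_{i+1})<g_i$. So $z_i$ is deleted exactly when $d(y,z_{i+1})>g_{i-1}$. This inequality itself forces $z_i$ to be the nearer member. □

Let $\mathcal R_i$ be the set of offspring that replace $z_i$. We next linearize it for a front of slope $-a$.

Let $\ell(u,v)=l_1u-l_2v$ be the derivative of the norm at $(1,-a)$, so that $l_1,l_2>0$ and $l_2/l_1=a^{p-1}$. For $y=z_i+(u,v)$ use the coordinates

$$s=\ell(u,v),\qquad h'=h(y).$$

Write $e=e_i$ and $h=h_i$. To first order, $h'=h+au+v$ and the two adjacent gaps become $g_{i-1}+s$ and $g_i-s$. The three cases of Lemma 3 then combine into

$$\{u<0,\ s>-2e\}\ \cup\ \{v<0,\ s<-2e\}.$$

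Put $\alpha_1=1/l_2$ and $\alpha_2=a/l_1$, and note that

$$\alpha_2/\alpha_1=a^p. \tag{3}$$

The feasible parts of the two sets are the triangles

$$\begin{aligned}
\mathcal T_1&=\{s>-2e,\ 0<h'<h-\alpha_1s\},\\
\mathcal T_2&=\{s<-2e,\ 0<h'<h+\alpha_2s\}.
\end{aligned}\tag{4}$$

Their heights are $T_1=(h+2\alpha_1e)_+$ and $T_2=(h-2\alpha_2e)_+$. For the measure $dm=\beta(\beta+1)(h')^{\beta-1}\,ds\,dh'$,

$$m(\mathcal T_k)=T_k^{\beta+1}/\alpha_k. \tag{5}$$

Let $-a_i$ be the slope of the front at $P_i$, and let $L_i$ be the derivative of the norm at $P_{i+1}-P_i$.

**Lemma 4.** *Let $a$ range over a compact subset of $(0,\infty)$, and let $\varepsilon>0$ be small. Suppose that*

$$|a_i-a|+\|L_{i-1}-\ell\|+\|L_i-\ell\|\le\varepsilon. \tag{6}$$

*Then the following hold for all populations sufficiently close to $P$.*

1. *Every $y\in\mathcal R_i$ satisfies $\|y-z_i\|\le Cr_i$.*
2. *At each height $h'$, the sections of $\mathcal R_i$ and $\mathcal T_1\cup\mathcal T_2$ differ by a set of length at most $C\varepsilon r_i$. The two regions differ by a set of $m$-measure at most $C\varepsilon r_i^{\beta+1}$.*
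3. *Replacing $z_i$ by $y\in\mathcal R_i$ changes $e_i$ by $s+O(\varepsilon r_i)$. It changes $e_{i\pm1}$, where defined, by $-s/2+O(\varepsilon r_i)$.*

*The constants depend only on $\beta$ and the range of $a$.*

**Proof.** The proof is given in Appendix A. □

### 3.2. Construction of a convergence metric

Define

$$\eta=\sqrt{\frac{2}{(\beta+1)(\beta+2)}},\qquad A_1(\beta)=\sqrt{\frac{1+\eta}{1-\eta}}>1. \tag{7}$$

For instance, $A_1(1)=\sqrt{2+\sqrt3}\approx1.93$. In the linear model, a replacement changes $e^2$ by $s(s+2e)$. The next lemma weighs this against the change in $h^2$.

**Lemma 5.** *Suppose that $\max\{a,1/a\}^p<A_1(\beta)$, and put $\gamma=1/(\beta(\alpha_1^2+\alpha_2^2))$. For all $e\in\mathbb R$ and $h\ge0$,*

$$\int_{\mathcal T_1\cup\mathcal T_2}\bigl[s(s+2e)+\gamma(h'^2-h^2)\bigr]\,dm\le-c\,(|e|+h)^{\beta+3}.$$

*The constant $c$ is locally uniform in $a$.*

**Proof.** Take either triangle, with parameters $\alpha$ and $T>0$, and put $x=|s+2e|$. In both triangles,

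$$s(s+2e)=x^2-(T-h)x/\alpha .$$

Under the normalized measure $m$, the variables $\alpha x/T$ and $h'/T$ are the first two coordinates of a Dirichlet$(1,\beta,1)$ vector. Therefore

$$\mathbf E[\alpha x]=\frac T{\beta+2},\qquad \mathbf E[\alpha^2x^2]=\frac{2T^2}{(\beta+2)(\beta+3)},\qquad \mathbf E[h'^2]=\frac{\beta(\beta+1)T^2}{(\beta+2)(\beta+3)}.$$

Put $k=\gamma\alpha^2$. The mean of the integrand, multiplied by $\alpha^2$, equals

$$-\frac{(\beta+1)(1-\beta k)}{(\beta+2)(\beta+3)}\,T^2+\frac{Th}{\beta+2}-kh^2 .$$

This quadratic form is negative definite exactly when

$$4\beta k(1-\beta k)>\frac{\beta(\beta+3)}{(\beta+1)(\beta+2)}=1-\eta^2,$$

that is, when $|2\beta k-1|<\eta$. For both triangles,

$$|2\beta k-1|=\frac{|\alpha_1^2-\alpha_2^2|}{\alpha_1^2+\alpha_2^2},$$

which is less than $\eta$ by (3) and (7). The result follows from (5) and $\max\{T_1,T_2\}\ge c(|e|+h)$. □

**Proposition 1.** *Assume (A1)–(A3) and $\sup_{PF}\tau^p<A_1(\beta)$. For SPEA2, assume also that $PF$ is a segment or that $N$ is sufficiently large. Then there is a continuous function $V$ of the population near $P$, with $V(P)=0$ and $V(\mathcal A)\ge c\|\mathcal A-P\|^2$, such that*

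$$\mathbf E[V_{t+1}-V_t\mid\text{past}]\le-cV_t^{(\beta+3)/2} \tag{8}$$

*whenever $\mathcal A_t$ is sufficiently close to $P$. Here $V_t=V(\mathcal A_t)$, and $c$ may depend on $N$.*

**Proof.** At each inner target point take $a=a_i$, and write $\ell_i,\gamma_i$ for the resulting $\ell,\gamma$. Fix a small $\varepsilon$, independent of $N$. The left side of (6) is zero for NSGA-II and for a straight front. Otherwise it tends to zero uniformly in $i$ as $N\to\infty$. So (6) holds at every inner target point.

Put

$$Z=\rho_t^{1/(\beta+1)},\qquad E=Z+\max_{1<i<N}\|z_i-P_i\|.$$

By (A3), the extreme members are within $CZ$ of the ends. In particular, the normalizing ranges of NSGA-II are $1+O(Z)$. Below, $N$ is fixed in the terms $o(E)$, and a subscript $N$ marks constants that may depend on it.

Let $\mathbf t_i$ be the tangent vector at $P_i$ with $\ell_i(\mathbf t_i)=1$, and put $\xi_i=\ell_i(z_i-P_i)$. Then

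$$z_i-P_i=\xi_i\mathbf t_i+h_i\mathbf n_i+o(E),$$

where $\mathbf n_i$ is bounded and $\ell_i(\mathbf n_i)=0$. Set $\xi_i=h_i=r_i=0$ for $i=1,N$, and define

$$G_i=L_i(\mathbf t_{i+1})\,\xi_{i+1}-L_i(\mathbf t_i)\,\xi_i .$$

Linearizing the gaps gives

$$g_i=\delta+G_i+O(\varepsilon)(h_i+h_{i+1})+o(E)+O_N(Z). \tag{9}$$

Choose positive weights recursively by $w_1=1$ and

$$w_{i-1}L_{i-1}(\mathbf t_i)=w_iL_i(\mathbf t_i)=:\omega_i .$$

The factors $L_{i-1}(\mathbf t_i)$ and $L_i(\mathbf t_i)$ are $1+O(\varepsilon)$, so adjacent weights have ratio $1+O(\varepsilon)$. Define

$$Q=\frac12\sum_{i=1}^{N-1}w_iG_i^2,\qquad V=Q+\sum_{1<i<N}\omega_i\gamma_ih_i^2+KZ^2,$$

where $K$ is chosen below. The form $Q$ is positive definite in $\xi$, so $V$ is comparable to $E^2$. Its gradient has components $\omega_i(G_{i-1}-G_i)$ and is an invertible linear function of $\xi$. With (9), this yields

$$E\le C_N\bigl(\max\nolimits_ir_i+Z\bigr). \tag{10}$$

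Replacing $z_i$ increases $\xi_i$ by $s$. The resulting change in $Q$ is exactly

$$\omega_i\Bigl[s(G_{i-1}-G_i)+\tfrac12\bigl(L_{i-1}(\mathbf t_i)+L_i(\mathbf t_i)\bigr)s^2\Bigr].$$

By (9), the bracket is $s(s+2e_i)$ up to an error of at most

$$|s|\bigl[C\varepsilon(|s|+h_{i-1}+h_i+h_{i+1})+o(E)+C_NZ\bigr].$$

On $\mathcal R_i$, the law $q_t$ equals $(1+o(1))k_i\,m$. By (A3), the numbers $k_i$ lie between positive constants independent of $N$. Lemmas 4 and 5 show that replacements of $z_i$ contribute at most

$$k_i\omega_i\Bigl[-cr_i^{\beta+3}+C\varepsilon r_i^{\beta+2}(r_{i-1}+r_i+r_{i+1})\Bigr]+o(E^{\beta+3})+C_NZE^{\beta+2}$$

to the expected change in $V$.

We have $r_i^{\beta+2}r_j\le r_i^{\beta+3}+r_j^{\beta+3}$, and adjacent values of $k_i\omega_i$ are comparable independently of $N$. Hence, for small $\varepsilon$, the terms containing $\varepsilon$ are absorbed when we sum over $i$.

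Replacing an extreme member changes only the term $KZ^2$. By Lemma 2, this contribut at most $-cKZ^{\beta+3}$. The total expected change is therefore at most

$$-c_N\max\nolimits_ir_i^{\beta+3}+o(E^{\beta+3})+C_NZE^{\beta+2}-cKZ^{\beta+3}.$$

By (10) and Young's inequality, this is at most $-c_NE^{\beta+3}$ when $K$ is large and $E$ is small. □

### 3.3. Convergence from an arbitrary start

The next lemma needs no condition on the trade-offs.

**Lemma 6.** *Assume (A1) and (A2), and let $U$ be a neighbourhood of $P$.*

1. *There are $\zeta>0$ and a bounded function $\Psi$ of the population with the following property. Suppose that a population outside $U$ lies within $\zeta$ of $PF$ and has $\rho\le\zeta$. Then there is a point $y^*\in PF$, at distance at least $\zeta$ from both ends, such that every offspring within $\zeta$ of $y^*$ is incomparable with all members, survives, and lowers $\Psi$ by at least 1.*
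2. *Almost surely $\mathcal A_t\in U$ for infinitely many $t$.*

**Proof.** The proof is given in Appendix B. □

**Theorem 1.** *Assume (A1)–(A3), $N\ge3$ and $\sup_{PF}\tau^p<A_1(\beta)$. For SPEA2, assume also that $PF$ is a segment or that $N$ is sufficiently large. Then:*

1. *$\mathcal A_t\to P$ almost surely. In particular, SPEA2 converges to the B-Pareto front.*
2. *The sequence $t^{1/(\beta+1)}\|\mathcal A_t-P\|$ is bounded in probability.*
3. *Every algorithm that samples according to (A2) and outputs $N$ of its evaluated points satisfies*
$$\mathbf P\bigl\{\|\mathcal A_t-P\|\le\varepsilon t^{-1/(\beta+1)}\bigr\}\le C\varepsilon^{\beta+1}$$
*for small $\varepsilon$, whatever its memory.*

**Proof.** Choose $v>0$ so that (8) holds in the neighbourhood $U=\{V<v\}$. Stopped on leaving $U$, the process $V_t$ is a nonnegative supermartingale. From a state with $V<v/2$, it therefore stays in $U$ forever with probability at least $1/2$. By Lemma 6, every exit is followed by a return to such a state. So almost surely the population eventually stays in $U$. By (8), $\sum_tV_t^{(\beta+3)/2}$ is finite along this final stay, which proves the first assertion.

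Fix $t_0$. Let $X_t=V_t$ if the population lies in $U$ at all times from $t_0$ to $t$, and let $X_t=0$ otherwise. By (8) and Jensen's inequality,

$$\mathbf EX_{t+1}\le\mathbf EX_t-c(\mathbf EX_t)^{(\beta+3)/2}.$$

Hence $\mathbf EX_t\le C(t-t_0)^{-2/(\beta+1)}$. The probability of staying in $U$ from $t_0$ onwards tends to 1 as $t_0\to\infty$. Markov's inequality gives the second assertion.

By (A2), each evaluation falls within a small distance $r$ of $P_2$ with probability at most $Cr^{\beta+1}$. A union bound gives the third assertion. □

## 4. Divergence for unbalanced trade-offs

On a nearly horizontal front, a small error in spacing lets a member rise by a comparable height. An offspring that dominates the raised member typically lies much farther to the left, and so creates a larger error in spacing. We show that this amplification persists whatever the rest of the population does.

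### 4.1. Construction of a divergence metric

Fix an inner point $y^\circ$ of $PF$ with slope $-a$, and put $A=\tau(y^\circ)^p$. Exchanging the objectives if necessary, assume $a\le1$.

Let $J$ index four consecutive inner target points next to $y^\circ$. For any $\varepsilon>0$, all four satisfy (6) with this $a$ once $N$ is large. Rescale heights so that $\alpha_1=1$ and $\alpha_2=1/A$. For large $N$, (A2) gives

$$\kappa m\le q_t\le2\kappa m$$

near the four points, where $\kappa$ may depend on the past but lies between positive constants.

For $i\in J$ put

$$\mu_i=(h_i+2e_i)_+^{\beta+1}+A\,(h_i-2e_i/A)_+^{\beta+1},\qquad \nu_i=Ah_i^{\beta+1}.$$

By (5), $\mu_i$ is the measure of the two triangles. They contain the set $\{0<h'<\min(h_i-s,\ h_i+s/A)\}$ of dominating offspring, which has measure $(A+1)h_i^{\beta+1}$. Thus $\nu_i\le\mu_i$.

Let $\Phi$ be the maximum of $\mu_i$ over the two middle indices of $J$ and $\nu_i$ over the two outer indices. It is almost surely positive. It changes only when one of the four members or an extreme member is replaced.

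**Proposition 2.** *For each $\beta>0$ there are $A_2(\beta)<\infty$ and $\theta\in(0,1)$ with the following property. If $A>A_2(\beta)$ and $N$ is sufficiently large, then in some neighbourhood $U$ of $P$,*

$$\mathbf E\bigl[(\Phi_{t+1}^{-\theta}-\Phi_t^{-\theta})\,\mathbf 1\{\text{no extreme member is replaced}\}\bigm|\text{past}\bigr]\le-c\,\Phi_t^{1-\theta}. \tag{11}$$

**Proof.** In this proof, $c$ and $C$ depend only on $\beta$. The parameter $\varepsilon$ of Lemma 4 is chosen after $A$. Primes denote values after a replacement. Put $\sigma=\beta/(\beta+1)$.

Let $W_i=|e_i|+Ah_i\ge r_i$. The three cases $Ah_i\ge|e_i|$, $e_i>Ah_i$ and $-e_i>Ah_i$ each give

$$W_i^{\beta+1}\le CA^\beta\mu_i. \tag{12}$$

For small $\varepsilon$, Lemma 4 then gives $\mu_i/2\le m(\mathcal R_i)\le2\mu_i$. It also shows that every horizontal section of $\mathcal R_i$ has length at most $5W_i$. Integrating over heights up to $(x/A)^{1/(\beta+1)}$ and using (12), we obtain

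$$m\{y\in\mathcal R_i:\nu_i'\le x\}\le C\mu_i^{1-\sigma}x^\sigma\qquad(x>0). \tag{13}$$

Put $\mu=\max_{i\in J}\mu_i\ge\Phi$. After $z_i$ is replaced, $\Phi'\ge\nu_i'$. For $\theta\le\sigma/2$, (13) therefore gives

$$\begin{aligned}
\sum_{i\in J}\int_{\mathcal R_i}\bigl((\Phi/\Phi')^\theta-1\bigr)_+\,dm
&\le C\int_0^1\theta x^{-\theta-1}\mu^{1-\sigma}(x\Phi)^\sigma\,dx\\
&\le C\theta\,\mu^{1-\sigma}\Phi^\sigma .
\end{aligned}\tag{14}$$

It suffices to show that the negative part exceeds twice this bound by a positive multiple of $\Phi$.

Suppose first that $\mu\ge K_0\Phi$, where $K_0$ is large. By (13), the region $\mathcal R_i$ with $\mu_i=\mu$ contains a set of measure at least $\mu/4$ on which $\Phi'\ge2\Phi$. This set contributes at most $-\theta\mu/8$. That suffices for some $K_0$ depending only on $\beta$.

Suppose now that $\mu<K_0\Phi$, so that (14) is at most $C\theta\Phi$. We claim that

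$$\Phi'\ge cA^{\min\{1,\beta\}}\Phi\quad\text{on a set of replacements of measure at least }c\Phi. \tag{15}$$

Define $H$ by $AH^{\beta+1}=\Phi$. By (12), each $r_i$ is at most $H$ times a constant depending on $A$ and $\beta$. For small $\varepsilon$, the errors in Lemma 4 are thus negligible compared with $H$ in position and with $\Phi$ in measure. There are three cases.

1. *A middle member has $T_1^{\beta+1}\ge\Phi/2$.* The part of its triangle $\mathcal T_1$ above height $T_1/2$ has measure at least $c\Phi$. There $\Phi'\ge Ah'^{\beta+1}\ge cA\Phi$.

2. *A middle member has $e\le-AH/100$.* Its triangle $\mathcal T_2$ contains the rectangle
$$3|e|/2<s<2|e|,\qquad 0<h'<|e|/A,$$
which has measure at least $c\Phi$. There $e'\ge|e|/3$, and so $\Phi'\ge(2e')^{\beta+1}\ge cA^\beta\Phi$.

3. *Neither case holds.* If an outer member attains $\Phi$, its height is $H$. If a middle member attains it, then $h-2e/A\ge H/2$, and so $h\ge H/4$. In either event, some $i\in J$ has $h_i\ge H/4$. The offspring that dominate $z_i$ and have $s\le-Ah_i/2$ form a set of measure at least $c\Phi$. The member $z_i$ is adjacent to a middle member $z_j$. By Lemma 4, such a replacement raises $e_j$ from above $-AH/100$ to at least $AH/20$. Again $\Phi'\ge cA^\beta\Phi$.

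This proves (15). The negative part is therefore at least

$$c\Phi\bigl[1-(cA^{\min\{1,\beta\}})^{-\theta}\bigr].$$

First choose $\theta$ so small that twice the bound $C\theta\Phi$ is at most $c\Phi/4$. Then choose $A_2$ so large that the bracket is at least $1/2$. This gives (11). □

### 4.2. Divergence from the Pareto front

Put $D_t=\max_{z\in\mathcal A_t}\operatorname{dist}(z,PF)$.

**Theorem 2.** *Assume (A1) and (A2), and suppose that $\tau^p>A_2(\beta)$ at some inner point of $PF$. For every sufficiently large $N$ there is a constant $c_N>0$ such that*

$$\limsup_{t\to\infty}D_t\ge c_N\quad\text{almost surely.}$$

**Proof.** Take $U$ from Proposition 2. We first show that the population cannot stay in $U$ forever.

*Step 1: if $\Phi\ge K\rho$ for a large constant $K$, the population leaves $U$ with probability at least $1/2$.* Let $\rho_0$ be the present value of $\rho$. Stop when the population leaves $U$, when $\Phi<\rho_0$, or when an extreme member is replaced. In the last case, keep the preceding value of $\Phi$.

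By (11), the stopped process $\Phi^{-\theta}$ is a nonnegative supermartingale. It starts at no more than $(K\rho_0)^{-\theta}$, and its drift before stopping is at most $-c\rho_0^{1-\theta}$. The second stopping event therefore has probability at most $K^{-\theta}$, and the expected duration is at most $CK^{-\theta}/\rho_0$. By Lemma 2, the third stopping event has probability at most $CK^{-\theta}$. A large $K$ gives the claim.

*Step 2: almost surely the population does not stay forever in $U\cap\{\Phi<K\rho\}$.* Fix a middle index $i$, and put $Y=(\rho/\nu_i)^{\sigma/2}$ with $\sigma=\beta/(\beta+1)$. In the stated set, $\mu_i<K\rho$. So $z_i$ is replaced with probability at most $C\rho$. By (13), these replacements add at most $C\rho$ to the expected change in $Y$. By Lemma 2, replacements of extreme members add at most $-c\rho Y$. Thus the drift of $Y$ is at most $-\rho$ whenever $Y$ exceeds some constant $Y_0$.

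Since $\rho_t$ changes infinitely often, Lemma 2 and the conditional Borel–Cantelli lemma give $\sum_t\rho_t=\infty$. A population that stays in the set therefore has $Y\le Y_0$ infinitely often.

From any such time, consider only the steps that replace $z_i$ or an extreme member. Each of them, with probability bounded below, multiplies $\rho$ by at most $3/4$ and leaves $\nu_i$ unchanged. A fixed number of these steps in succession gives $\Phi\ge\nu_i\ge K\rho$. Hence the set is left almost surely.

*Step 3.* By Steps 1 and 2, almost surely $\mathcal A_t\notin U$ infinitely often. Take $\zeta$ from Lemma 6; eventually $\rho_t\le\zeta$. At each later time outside $U$, either $D_t>\zeta$, or every offspring in some ball of radius $\zeta$ centred on $PF$ survives.

These balls have mass bounded below, and $q(PF)=0$. So for some $\zeta'>0$, their parts at distance at least $\zeta'$ from $PF$ also have mass bounded below. The conditional Borel–Cantelli lemma gives $\limsup D_t\ge\min\{\zeta,\zeta'\}$. □

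**Corollary 1.** *On every smooth strongly convex problem of Example 2, and for all sufficiently large $N$, steady-state NSGA-II and SPEA2 almost surely fail to converge to the Pareto front.*

**Proof.** The ratio $\tau$ is unbounded, so Theorem 2 applies. □

**Corollary 2.** *With the notation and sampling of Example 1, let*

$$F(x)=\bigl(x_1+g,\ k(1-x_1+g)\bigr),\qquad k\ge1.$$

*Steady-state NSGA-II converges almost surely to $P$ for all $k$, $n\ge2$ and $N\ge3$. Steady-state SPEA2 does so if $k^2<A_1(n-1)$. If $k^2>A_2(n-1)$ and $N$ is sufficiently large, SPEA2 almost surely fails to converge to the front.*

**Proof.** Scaling an objective preserves (A1)–(A3). Here $\tau=1$ for NSGA-II and $\tau=k$ for SPEA2. Apply Theorems 1 and 2. □

### 4.3. Comparison with generational selection

Suppose that $\lambda$ offspring are generated before each selection, each satisfying (A2) given all earlier points. If at most $N$ points are non-dominated, they are all kept. Otherwise the non-dominated points are reduced to $N$ by the density rule. SPEA2 deletes them one at a time, and NSGA-II may or may not recompute its crowding distances after each deletion.

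**Theorem 3.** *Assume (A1) and (A2), and let $\lambda\ge2$ and $N\ge3$. For both algorithms there is a $c>0$ such that $\limsup D_t\ge c$ almost surely.*

**Proof.** Extreme points are still retained, so $\rho_t\to0$. Fix a distance $r$ much smaller than $\delta$, and a neighbourhood $U$ of $P$ much smaller than $r$. Take $\zeta$ from Lemma 6, and consider a generation with $D_t\le\zeta$ and $\rho_t\le\zeta$.

If the population is outside $U$, let one offspring fall in the ball given by Lemma 6, and let it dominate all the other offspring. It survives, as in the steady-state case.

If the population is in $U$, let two offspring fall near the two Pareto points at distance $r$ from $P_2$. Let every other offspring be dominated by one of these two. There are then $N+2$ non-dominated points. By (2), both density rules delete $z_2$ first. Only one further point is deleted, so one of the two offspring survives.

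All the Pareto points used lie in a fixed compact inner arc of the front. By (A2), both events have probability bounded below, even if the offspring are required to have a fixed small positive distance from $PF$. The conditional Borel–Cantelli lemma completes the proof. □

## 5. Discussions

Theorem 1 shows that the deterioration found in [9] need not prevent convergence. In its setting, the goal of [2] is reached without knowledge of the front, an external archive, or simultaneous replacement of the whole population. The theorem also gives a runtime statement for real-coded algorithms, a topic raised in [2]. For fixed $N$ and a fixed success probability, accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-(\beta+1)})$ evaluations.

Theorem 2 shows that the disturbance caused by dominating offspring cannot be neglected in general. The two algorithms have the same linearized dynamics, with parameter $\tau$ for NSGA-II after normalization and $\tau^2$ for SPEA2. By Corollary 2, changing the unit of one objective can destroy the convergence of SPEA2 even on a linear problem.

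The results are not a complete classification. The constant $A_2(\beta)$ produced by the proof is large and has not been optimized, and we have not proved that a single critical ratio separates the two regimes. The dependence of the rate constant and of $c_N$ on $N$ has not been determined. Assumption (A1) excludes disconnected fronts and weakly efficient boundaries such as those of the ZDT problems. Assumption (A2) excludes step sizes that tend to zero and operators that leave some coordinates exactly unchanged. Three or more objectives are not treated.

## 6. Conclusions

Near an equally spaced population, steady-state NSGA-II and SPEA2 accept offspring from two triangles whose shapes are set by the local trade-off. Under the stated assumptions, balanced trade-offs give almost sure convergence to a uniformly distributed representation of the front, at the optimal order for the sampling used. One sufficiently unbalanced trade-off prevents every sufficiently large population from converging to the front.

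## Appendix A. Proof of Lemma 4

An offspring that dominates $z_i$ is within $Ch_i$ of it, because the slope near $P_i$ is bounded away from zero and infinity.

Next let $y$ lie between $z_i$ and $z_{i+1}$. For NSGA-II,

$$g_i-d(y,z_{i+1})=d(z_i,y).$$

For SPEA2, write $z_{i+1}-z_i=(b_1,-b_2)$ and $y-z_i=(u_1,-u_2)$, where $0<u_k<b_k$. Then

$$g_i^2-d(y,z_{i+1})^2\ge u_1b_1+u_2b_2 .$$

By (6), both $b_k$ are comparable to $g_i$. So for both algorithms,

$$g_i-d(y,z_{i+1})\ge c\|y-z_i\|.$$

For an accepted offspring the left side is at most $2|e_i|$. The other adjacent rectangle is symmetric, and the first assertion follows.

Now take the population so close to $P$ that, on the ball of radius $Cr_i$ about $z_i$, the derivatives of $h$, $d(\cdot,z_{i-1})$ and $d(\cdot,z_{i+1})$ are within $C\varepsilon$ of $(a,1)$, $\ell$ and $-\ell$. On this ball,

$$\begin{aligned}
h'&=h_i+au+v+O(\varepsilon r_i),\\
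d(y,z_{i-1})&=g_{i-1}+s+O(\varepsilon r_i),\\
d(y,z_{i+1})&=g_i-s+O(\varepsilon r_i).
\end{aligned}$$

The last two equations give the third assertion.

At a fixed height $h'>0$, each inequality in Lemma 3 therefore agrees with its linearization, except when $s$ is within $C\varepsilon r_i$ of one of the three values

$$-2e_i,\qquad (h_i-h')/\alpha_1,\qquad (h'-h_i)/\alpha_2 .$$

This bounds the difference of the sections. Both regions lie below height $Cr_i$, so integration gives the bound on the measure. □

## Appendix B. Proof of Lemma 6

In this proof $o(1)$ refers to $\zeta\to0$, and gaps are measured in the fixed norm $\|\cdot\|$.

Consider populations within $\zeta$ of $PF$ that have $\rho\le\zeta$. By compactness, the following statements hold uniformly.

- The first and last members are within $o(1)$ of the ends.
- Relation (2), with equality for $p=1$, holds up to $o(1)$.
- Comparable points are within $o(1)$ of each other. Deleting a dominated point thus removes a gap of length $o(1)$ and changes at most one other gap by $o(1)$.

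By Lemma 1 and compactness, there is a $b>0$ such that, for small $\zeta$, every such population outside $U$ has adjacent gaps $g,g'$ with $g'\le g-b$. Let $z$ be their common member. Decreasing $b$ if necessary, we may assume that the largest gap is always at least $8b$. Let $\Lambda$ be a large constant, chosen after $b$ and before $\zeta$.

*NSGA-II.* Put $\Psi=\sum_i\exp(\Lambda g_i)$. Choose $y^*$ in the gap $g$ at distance $b/2$ from $z$. After the offspring is inserted, the two parts of this gap have length at most $g-b/2+o(1)$.

If the deletion is by density, the crowding distance of $z$ is at most $g-b/2+o(1)$, while that of the offspring is $g+o(1)$. So the offspring survives, and the gap formed by the deletion also has length at most $g-b/2+o(1)$. For either kind of deletion, $\Psi$ changes by at most

$$3\exp(\Lambda(g-b/2))-\exp(\Lambda g)+o(1).$$

*SPEA2.* Put $\Psi=\sum_i\exp(-\Lambda g_i)$. Suppose first that some gap is shorter than $b$. Choose $y^*$ in the largest gap, equally far from its two endpoints. Insertion creates two gaps longer than $3b$. The deleted point is dominated or belongs to a closest pair, so it is not the offspring. Its deletion removes a gap shorter than $b$ and shortens no other gap by more than $o(1)$. Thus $\Psi$ changes by at most

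$$2\exp(-3\Lambda b)-\exp(-\Lambda b)+o(1).$$

If all gaps are at least $b$, choose $y^*$ in the gap $g$ at distance $b/2$ from $z$. All $N+1$ points are then incomparable, and the offspring forms the closest pair with $z$. By (2) and the triangle inequality, its distances to the two neighbours of $z$ exceed $g'+b'$, for a constant $b'>0$ independent of $\zeta$. So $z$ is deleted, and $\Psi$ changes by at most

$$2\exp(-\Lambda(g'+b'))-\exp(-\Lambda g').$$

In every case the offspring is at least $b/2-o(1)$ from all members, and hence incomparable with them. For large $\Lambda$ and small $\zeta$, each displayed change is at most a negative constant. Rescaling $\Psi$ proves the first assertion.

For the second assertion, wait until $\rho_t\le\zeta$. By (A1) and compactness, every point $z$ farther than $\zeta$ from $PF$ is dominated by a set of points within $\zeta$ of $PF$ whose mass is bounded below. Suppose that $N$ successive offspring fall in this set. None of them can be deleted while $z$ is present, since each dominates $z$. Hence $z$ is deleted within these $N$ steps.

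With probability bounded below, all members are therefore within $\zeta$ of $PF$ after at most $N^2$ steps. The first assertion can then be applied repeatedly. Since $\Psi$ is bounded, the population enters $U$ within a bounded number of further steps, again with probability bounded below. These bounds do not depend on the starting population, so $U$ is almost surely visited infinitely often. □
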